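\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.0in]{geometry}
\newcommand{\RR}{\mathbb R}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\one}{\mathbf 1}
\newcommand{\cK}{\mathcal K}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Lower Complexity Bounds for Line Searches in the\\ Multiobjective Proximal Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
An explicit line search fixes the proximal parameter, solves one subproblem per iteration, and adapts only the step size. We show that this design has a price that no step size rule can avoid. For convex problems with $\nu$-H\"older gradients, every choice of step sizes needs at least $\varepsilon^{-(1-\nu)/(4\nu)+o(1)}$ iterations in the worst case to reach accuracy $\varepsilon$. This holds for one objective on a simplex, even if the steps are chosen with full knowledge of the problem. Reducing the proximal parameter solves the same problems in ${\cal O}(\varepsilon^{-2/(1+\nu)})$ iterations. With many objectives that remedy fails too: unconstrained multiobjective steepest descent needs at least $\varepsilon^{-1/(2\nu)+o(1)}$ iterations, whatever the step sizes. Backtracking attains ${\cal O}(\varepsilon^{-1/\nu})$, so in both settings the best exponent grows like $1/\nu$ as $\nu\to0$. For large proximal parameters, the exponent $1/\nu$ is exact.
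\end{abstract}

\section{Introduction}

In multiobjective optimization, several criteria are to be made small at once. We consider
\begin{equation}\label{prob}
\min_{x\in\RR^n}F(x):=(F_1(x),\ldots,F_m(x)),\qquad F_j:=G_j+H_j,
\end{equation}
where all $G_j$ and $H_j$ are convex and each $G_j$ is continuously differentiable. The steepest descent method of Fliege and Svaiter \cite{FS} and its proximal extension \cite{TFY} obtain a search direction from a subproblem with a parameter $\alpha>0$.

There are two classical ways to adapt such a method to unknown smoothness. An \emph{implicit} line search reduces $\alpha$ and solves the subproblem again. An \emph{explicit} one keeps $\alpha$ and shortens the step. For gradient projection, these are the searches along the projection arc and along the feasible direction \cite[Section~2.3]{Ber}; see \cite{BN,Sal} for the composite case. Bello-Cruz, Melo, Prudente and Serra \cite{BMPS} designed an explicit search for \eqref{prob} that backtracks on the functions $G_j$ alone. Their convergence theorem needs no Lipschitz condition on the gradients, but their ${\cal O}(1/\varepsilon)$ complexity bound does. This raises the question of what a line search can guarantee between these two settings.

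The standard intermediate assumption is that the gradients are H\"older continuous with exponent $\nu\in(0,1]$. For $m=1$, Nesterov's universal gradient method \cite{N15}, which uses an implicit search with a tolerance, needs ${\cal O}(\varepsilon^{-2/(1+\nu)})$ iterations. This exponent never exceeds two. The known bounds for multiobjective line search methods, stated for stationarity measures, behave differently. They are ${\cal O}(\varepsilon^{-(1+\nu)/(2\nu)})$ in \cite{PG} and, under convexity, ${\cal O}(\varepsilon^{-1/(2\nu)})$ in \cite{MIY}. To our knowledge, no lower bound explains why the exponents blow up as $\nu\to0$. The Euclidean oracle lower bound has exponent $2/(1+3\nu)$ \cite{GN}. The multiobjective lower bounds of \cite{Sam} and the lower bounds for predetermined step sizes of \cite{MC,JH} concern Lipschitz gradients.

We prove that the blow-up is forced by the search directions. Let $M$ be the H\"older constant, let $D$ bound the diameter of the problem, and put
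\begin{equation}\label{Q}
Q:=\left(MD^{1+\nu}/\varepsilon\right)^{1/\nu}.
\end{equation}
Our lower bounds allow arbitrary step sizes and the reuse of all earlier directions.
\begin{itemize}
\item[(i)] For every $m\ge1$, if $\alpha\ge D^2/\varepsilon$, then $Q^{1/2-o(1)}$ iterations are necessary (Theorem~\ref{thm:explicit}). For any fixed $\alpha$, this gives $\varepsilon^{-(1-\nu)/(4\nu)+o(1)}$. Without a prescribed H\"older bound, the gap between explicit searches and the use of a smaller $\alpha$ is exponential.
\item[(ii)] With many objectives and $H_j\equiv0$, $Q^{1/2-o(1)}$ iterations are necessary for \emph{all} proximal parameters and all nonnegative step sizes (Theorem~\ref{thm:many}). This covers implicit and nonmonotone searches as well.
\item[(iii)] If $\alpha\ge QD^2/\varepsilon$, which includes the conditional gradient method, then $Q$ iterations are necessary up to logarithmic factors (Theorem~\ref{thm:large}). This matches the upper bound of Theorem~\ref{thm:upper}.
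\end{itemize}
All these problems can be solved with ${\cal O}(Q^{2\nu/(1+\nu)})$ subproblems of the same type (Remark~\ref{rem:universal}). Thus (i) and (ii) separate line search methods from this benchmark for every $\nu<1/3$, and the ratio of the exponents is unbounded as $\nu\to0$.

The closest earlier results concern the conditional gradient method. Nesterov \cite{N18} proved an ${\cal O}(\varepsilon^{-1/\nu})$ bound for it, and showed that it can fail on a nonsmooth function. Guzm\'an and Nemirovski \cite{GN} showed that this rate is nearly optimal when smoothness is measured in the $\ell_\infty$ norm, where every first-order method is slow. We use their device of smoothing a maximum of shifted linear functions, and the principle of revealing one coordinate per iteration \cite{NY,CDHS}. Smoothing a nonsmooth counterexample is not enough, because a line search can stop inside the smoothed kink and find a good direction there. The new ingredient is a recursive construction that places a fresh hard problem in front of each kink.

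Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:alg} describes the class of algorithms. Section~\ref{sec:hard} contains the recursive construction. Lower and upper bounds are proved in Sections~\ref{sec:lower} and~\ref{sec:upper}, and Section~\ref{sec:conc} records what remains open.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the coordinate vectors, $\one$ for the vector of ones, and $a_+:=\max\{a,0\}$. The relation $\preceq$ is the componentwise order. For $0\le k\le n$, let
$$\cK^n_k:=\{x\in\RR^n\mid x\succeq0,\ x_i=0\text{ for all }i>k\}.$$

A point $x$ is \emph{weakly Pareto optimal} if no point is strictly better in every objective. Accuracy is measured by the merit function of \cite{TFYmerit},
$$u_0(x):=\sup_{u\in\dom(F)}\ \min_{j=1,\ldots,m}\big(F_j(x)-F_j(u)\big).$$
It is nonnegative and vanishes exactly at the weakly Pareto optimal points. For $m=1$, it is the optimality gap.

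We shall smooth functions by means of the Moreau envelope.

\begin{lemma}\label{lem:moreau}
Let $f:\RR^n\to\RR$ be convex and $\Gamma$-Lipschitz, let $r>0$, and set $f^{[r]}(x):=\min_u\{f(u)+\Gamma\|u-x\|^2/(2r)\}$. Then $f^{[r]}$ is convex and differentiable, and:
\begin{itemize}
\item[\bf (i)] $f-\Gamma r/2\le f^{[r]}\le f$;
\item[\bf (ii)] for each $x$ there is $x'$ with $\|x'-x\|\le r$ and $\nabla f^{[r]}(x)\in\partial f(x')$;
\item[\bf (iii)] $\|\nabla f^{[r]}(x)-\nabla f^{[r]}(y)\|\le2\Gamma r^{-\nu}\|x-y\|^\nu$ for all $x,y$ and all $\nu\in(0,1]$.
\end{itemize}
\end{lemma}
\begin{proof}
It is standard that $f^{[r]}$ is convex, that its gradient is $(\Gamma/r)$-Lipschitz, and that $\nabla f^{[r]}(x)=\Gamma(x-x')/r\in\partial f(x')$, where $x'$ is the minimizer. Subgradients of $f$ have norm at most $\Gamma$. This gives (ii), and bounds the left side of (iii) by $\Gamma\min\{\|x-y\|/r,2\}$, which implies (iii). Item (i) follows from $f(u)\ge f(x)-\Gamma\|u-x\|$ and from the choice $u=x$.
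\end{proof}

\section{Algorithms}\label{sec:alg}

Fix $\nu\in(0,1]$, numbers $M,D>0$, and a starting point $x^0\in\dom(F)$.

\medskip\noindent{\bf General Assumption:} {\it
\begin{itemize}
\item[(i)] Each $G_j:\RR^n\to\RR$ is convex, and $\|\nabla G_j(x)-\nabla G_j(y)\|\le M\|x-y\|^\nu$ for all $x,y$.
\item[(ii)] Each $H_j$ is proper, convex and continuous on its domain, and $\dom(F)$ is closed.
\item[(iii)] Either $\dom(F)$ has diameter at most $D$, or all $H_j$ vanish and $\{x\mid F(x)\preceq F(x^0)\}$ has diameter at most $D$.
\end{itemize}}

As in \cite{TFY,BMPS}, for $x\in\dom(F)$ let
$$\psi_x(u):=\max_{j=1,\ldots,m}\big(\nabla G_j(x)^\top(u-x)+H_j(u)-H_j(x)\big),$$
and let $p_\alpha(x)$ and $\theta_\alpha(x)\le0$ be the solution and the optimal value of
\begin{equation}\label{sub}
\min_{u\in\RR^n}\ \psi_x(u)+\frac1{2\alpha}\|u-x\|^2.
\end{equation}
The stopping criterion in \cite{BMPS} is $|\theta_\alpha(x)|\le\varepsilon$. When $\dom(F)$ is bounded, we also allow $\alpha=\infty$, and $p_\infty(x)$ is then any minimizer of $\psi_x$.

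\medskip\hrule\smallskip
\noindent{\bf Generic Search (GS) scheme}
\smallskip\hrule
\begin{description}
\item[Step 0.] Set $k\leftarrow0$.
\item[Step 1.] {\it Subproblem.} Choose $\alpha_k>0$ and compute $d^k:=p_{\alpha_k}(x^k)-x^k$.
\item[Step 2.] {\it Search.} Choose real numbers $t_{k,0},\ldots,t_{k,k}$ such that
$$x^{k+1}:=x^0+\sum_{i=0}^kt_{k,i}\,d^i\in\dom(F).$$
\item[Step 3.] Set $k\leftarrow k+1$ and return to Step 1.
\end{description}
\hrule\medskip

We make three comments. (a) The choices may depend on the whole problem, and no decrease is required. In particular, evaluations of $G_j$, $\nabla G_j$ and $H_j$ are free. (b) We call a run \emph{nonnegative} if all $t_{k,i}\ge0$. Every iteration $x^{k+1}=x^k+t_kd^k$ with $t_k\ge0$ is of this kind. (c) The methods of \cite{BMPS,TFY} have constant $\alpha_k$, and the spectral projected gradient method \cite{BMR} has $\alpha_k\ge\alpha_{\min}>0$. The conditional gradient method, including its away-step and fully corrective variants, has $\alpha_k=\infty$.

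\section{A family of hard functions}\label{sec:hard}

In the problems constructed below, the subproblem activates a new coordinate only if the corresponding entry of the negative gradient is nearly the largest one. We therefore need a convex function for which, near $\cK^n_k$, all entries beyond the $(k+1)$-th fall short of the largest by a definite margin. The next lemma does this in dimension $K^\ell$ with a margin of order $1/(K\ell)$.

Fix integers $K\ge2$ and $\ell\ge1$, and set
\begin{equation}\label{par}
P:=K\ell,\qquad \beta:=\frac1{2P},\qquad q:=\frac1{1+\beta},\qquad \Gamma:=\sqrt{P+1},\qquad E:=6\Gamma(6KP)^\ell.
\end{equation}
Define also $s_h:=q^{(2K-1)h}$, $E_0:=0$ and $E_{h+1}:=6KP(E_h+5\Gamma)$.

\begin{lemma}\label{lem:chain}
For each $h=0,\ldots,\ell$, with $n=K^h$, there is a convex function $f_h:\RR^n\to\RR$ such that:
\begin{itemize}
\item[\bf (i)] $f_h$ is $\sqrt{hK+1}$-Lipschitz and nonincreasing in each coordinate, $f_h(0)=0$, and $f_h(x+\tau e_n)=f_h(x)-s_h\tau$ for all $x$ and $\tau$;
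\item[\bf (ii)] $f_h\ge-E_h$ on $\cK^n_{n-1}$;
\item[\bf (iii)] if $0\le k<n$, the point $x'$ is within distance $1$ of $\cK^n_k$, and $-g\in\partial f_h(x')$, then
$$g_j\le q\|g\|_\infty\qquad\text{for all }j>k+1.$$
\end{itemize}
\end{lemma}

By (i), the vector $g$ in (iii) satisfies $g\succeq0$ and $g_n=s_h$. Hence
\begin{equation}\label{top}
\|g\|_\infty=\max_{j\le k+1}g_j\ge s_h.
\end{equation}

\begin{proof}
For $h=0$, take $f_0(x):=-x$. Suppose that $f_h$ has been constructed on $\RR^n$, with $h<\ell$. Write a point of $\RR^{Kn}$ in $K$ blocks,
$$x=(y^1,z_1,\ y^2,z_2,\ \ldots,\ y^K,z_K),\qquad y^b\in\RR^{n-1},\quad z_b\in\RR.$$
Put $\sigma_a:=s_hq^{2a}$ and $\Lambda:=(E_h+5\Gamma)/\beta$. For $b=1,\ldots,K$, let $X_b:=\sum_{a\ge b}\sigma_az_a$ and
$$U_b(x):=-X_b-2(b-1)\Lambda,\qquad W_b(x):=f_h(y^b,0)-\beta\big(X_b+(b-1)\Lambda\big).$$
We define
$$f_{h+1}:=\max_bU_b+\max_bW_b.$$
Because of the factor $2$ in $U_b$, the second maximum passes to a new copy of $f_h$ before the first one reaches its next kink.

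(i) The function $f_{h+1}$ is convex, nonincreasing in each coordinate, and zero at the origin. Its last variable $z_K$ enters linearly, with coefficient $-(1+\beta)\sigma_K=-s_{h+1}$.

Let $-g\in\partial f_{h+1}(x')$, and denote the parts of $g$ by $g[y^a]$ and $g[z_a]$. By subdifferential calculus, there are probability vectors $\pi$ and $\omega$, supported on the indices active at $x'$ in the first and second maximum respectively, and vectors $-g^a\in\partial f_h(y'^{\,a},0)$, such that
\begin{equation}\label{grad}
g[z_a]=\sigma_a\sum_{b\le a}(\pi_b+\beta\omega_b),\qquad g[y^a]=\omega_a\,(g^a_1,\ldots,g^a_{n-1}).
\end{equation}
Since $0\le g[z_a]\le\sigma_a/q\le1$ and $\sum_a\omega_a^2\le1$, we get $\|g\|^2\le K+(hK+1)$. This proves (i).

(ii) If $x\succeq0$ and $z_K=0$, then $X_K=0$. Therefore
$$f_{h+1}(x)\ge U_K(x)+W_K(x)\ge-(2+\beta)(K-1)\Lambda-E_h\ge-3K\Lambda=-E_{h+1}.$$

(iii) Write $k=(b-1)n+i$ with $1\le b\le K$ and $0\le i<n$. Choose $x\in\cK^{Kn}_k$ with $\|x'-x\|\le1$. At $x$, we have $X_a=0$ for $a\ge b$, and $-E_h\le f_h(y^a,0)\le0$ for all $a$. In particular,
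\begin{equation}\label{current}
U_b(x)=-2(b-1)\Lambda,\qquad W_b(x)\ge-E_h-\beta(b-1)\Lambda.
\end{equation}
All $U_a$ and $W_a$ are $\Gamma$-Lipschitz. So a function that is active at $x'$ is within $2\Gamma$ of the corresponding maximum at $x$.

For $a>b$, \eqref{current} gives $U_a(x)\le U_b(x)-2\Lambda$ and $W_a(x)\le-\beta b\Lambda\le W_b(x)-5\Gamma$. As $\Lambda>\Gamma$, it follows that
\begin{equation}\label{future}
\pi_a=\omega_a=0\quad\text{for }a>b.
\end{equation}
We next show that
\begin{equation}\label{switch}
\pi_b>0\quad\Longrightarrow\quad\omega_b=1.
\end{equation}
Suppose that $\pi_b>0$, and let $a<b$. Then $U_b(x)\ge U_a(x)-2\Gamma$, that is, $X_a\ge2(b-a)\Lambda-2\Gamma$. Hence
$$W_a(x)\le-\beta(b-1)\Lambda-\beta(b-a)\Lambda+2\beta\Gamma\le W_b(x)+E_h-\beta\Lambda+2\Gamma=W_b(x)-3\Gamma.$$
So $\omega_a=0$, and \eqref{switch} follows from \eqref{future}.

We can now bound the entries of $g$ with index greater than $k+1$. By \eqref{grad} and \eqref{future},
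$$g[z_a]=\sigma_a/q\quad(a\ge b),\qquad g[y^a]=0\quad(a>b).$$
Thus every entry in a block $a>b$ is at most $q^2g[z_b]\le q\|g\|_\infty$.

Block $b$ contains an index greater than $k+1$ only if $i+1<n$, so assume this. The point $(y'^{\,b},0)$ is within distance $1$ of $\cK^n_i$. By the induction hypothesis and \eqref{top}, the value $\|g^b\|_\infty$ is attained at an index $j\le i+1\le n-1$. Hence $\|g\|_\infty\ge\omega_b\|g^b\|_\infty$, and for $i+1<j\le n-1$,
$$\omega_bg^b_j\le q\,\omega_b\|g^b\|_\infty\le q\|g\|_\infty.$$

It remains to bound $g[z_b]=\sigma_b/q$. If $\pi_b>0$, then \eqref{switch} and \eqref{top} give $\|g\|_\infty\ge s_h$, while $\sigma_b/q\le qs_h$. If $\pi_b=0$, then $b>1$ and $\pi$ is supported on $\{1,\ldots,b-1\}$. In that case $\|g\|_\infty\ge g[z_{b-1}]\ge\sigma_{b-1}$, while $\sigma_b/q=q\sigma_{b-1}$. In both cases $g[z_b]\le q\|g\|_\infty$.
\end{proof}

From now on, $f:=f_\ell$, $s:=s_\ell$ and $n:=K^\ell$. We have $s\ge(1+\beta)^{-2P}$ and $E_{h+1}+6\Gamma\le6KP(E_h+6\Gamma)$. Consequently,
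\begin{equation}\label{const}
\tfrac13<s\le1,\qquad 1-q\ge\frac1{3P},\qquad E_\ell+\Gamma<E.
\end{equation}
The essential point is that, for fixed $\ell$, the quantity $E$ is of order $\sqrt K\,n^2$, whereas $P$ and $\Gamma^2$ are only of order $K$.

\begin{lemma}\label{lem:par}
For $\eta\in(0,1/2)$ there is $Q_0=Q_0(\nu,\eta)$ such that, whenever $Q\ge Q_0$, one can choose $K$ and $\ell$ with
\begin{equation}\label{budget}
n\ge Q^{1/2-\eta}\qquad\text{and}\qquad 14000\,\Gamma E^\nu P^{(1+\nu)/2}\,\frac{\varepsilon}{D^{1+\nu}}\le M.
\end{equation}
\end{lemma}
\begin{proof}
Fix $\ell$ with $\ell/(2\ell+1+1/\nu)>1/2-\eta$. By \eqref{par}, $\Gamma E^\nu P^{(1+\nu)/2}={\cal O}(K^{2\ell\nu+1+\nu})$. Since $MD^{1+\nu}/\varepsilon=Q^\nu$, it suffices to take $K=\lfloor c\,Q^{1/(2\ell+1+1/\nu)}\rfloor$, with $c=c(\ell,\nu)>0$ small and $Q$ large.
\end{proof}

\section{Lower iteration-complexity bounds}\label{sec:lower}

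\subsection{Explicit line searches}

\begin{theorem}\label{thm:explicit}
Let $m\ge1$, $\eta\in(0,1/2)$ and $Q\ge Q_0(\nu,\eta)$. There is a problem satisfying the General Assumption, in which every $H_j$ is the indicator function of one simplex, with the following property. For every run of the GS scheme with all $\alpha_k\ge D^2/\varepsilon$, and for every $\alpha\ge D^2/\varepsilon$,
$$u_0(x^k)>\varepsilon\quad\text{and}\quad|\theta_\alpha(x^k)|>\varepsilon\qquad\text{for all }k<Q^{1/2-\eta}.$$
\end{theorem}
\begin{proof}
Choose $K$ and $\ell$ by Lemma~\ref{lem:par}, and set
$$\rho:=\frac D{\sqrt{2P}},\qquad A:=\frac{8\varepsilon}\rho,\qquad r:=\frac\rho{12E}.$$
Let $x^0:=0$. Let every $H_j$ be the indicator function of $C:=\{x\succeq0\mid\one^\top x\le\rho\}$, and let every $G_j$ equal
$$G(x):=Ar\,f^{[1]}(x/r).$$
The diameter of $C$ is $\sqrt2\rho\le D$. By Lemma~\ref{lem:moreau} and \eqref{budget}, the H\"older constant of $\nabla G$ is at most
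$$2A\Gamma r^{-\nu}=16\,\Gamma(12E)^\nu(2P)^{(1+\nu)/2}\varepsilon/D^{1+\nu}\le M.$$

We claim that if $k<n$ and $x\in C\cap\cK^n_k$, then $p:=p_{\alpha_k}(x)$ lies in $\cK^n_{k+1}$. By Lemma~\ref{lem:moreau}(ii), $\nabla G(x)=-Ag$ with $g$ as in Lemma~\ref{lem:chain}(iii). Choose $i\le k+1$ with $g_i=\|g\|_\infty$, and suppose that $p_j>0$ for some $j>k+1$. By \eqref{top} and \eqref{const}, $g_i-g_j\ge(1-q)s\ge1/(9P)$. The direction $e_i-e_j$ is feasible at $p$. Since $x_j=0$, the derivative of the objective of \eqref{sub} in this direction is
$$-A(g_i-g_j)+\frac{p_i-x_i-p_j}{\alpha_k}\le-\frac A{9P}+\frac{\rho\varepsilon}{D^2}=-\frac A{9P}+\frac A{16P}<0.$$
This contradicts the optimality of $p$ and proves the claim. By induction, $x^k\in\cK^n_k$ for all $k<n$.

For these $k$, Lemmas~\ref{lem:moreau}(i) and~\ref{lem:chain}, together with \eqref{const}, give
$$G(x^k)>-ArE=-A\rho/12,\qquad G(\rho e_n)\le-As\rho<-A\rho/3.$$
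Therefore $u_0(x^k)\ge G(x^k)-G(\rho e_n)>2\varepsilon$. Taking $u=\rho e_n$ in \eqref{sub} and using the convexity of $G$, we also obtain $|\theta_\alpha(x^k)|>2\varepsilon-D^2/(2\alpha)>\varepsilon$.
\end{proof}

\begin{corollary}\label{cor:fixed}
Fix $m\ge1$, $\nu\in(0,1)$ and $M,D,\alpha,\eta>0$. For every sufficiently small $\varepsilon$, there is a problem satisfying the General Assumption on which every run of the GS scheme with all $\alpha_k\ge\alpha$ has $u_0(x^k)>\varepsilon$ and $|\theta_\alpha(x^k)|>\varepsilon$ for all
$$k<\varepsilon^{-\frac{1-\nu}{4\nu}+\eta}.$$
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:explicit} with a smaller $\eta$ and with $\sqrt{\alpha\varepsilon}\le D$ in place of $D$. Then $Q$ is a constant multiple of $\varepsilon^{-(1-\nu)/(2\nu)}$.
\end{proof}

\begin{remark}\label{rem:exp}
If no H\"older constant is prescribed, we may take $K=2$ and any $\ell$ in the proof of Theorem~\ref{thm:explicit}. Every run with all $\alpha_k\ge D^2/\varepsilon$ then needs at least $n=2^\ell$ iterations. On the other hand, $\|\nabla G\|\le A\Gamma$. By the classical estimate for the projected subgradient method, the iteration $x^{k+1}=p_{\alpha'}(x^k)$ with $\alpha'=\varepsilon/(A\Gamma)^2$ reaches $u_0\le\varepsilon$ within
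$$(\sqrt2\rho A\Gamma/\varepsilon)^2=128(2\ell+1)$$
iterations. Here $\alpha'$ is smaller than $D^2/\varepsilon$ only by the factor $128P\Gamma^2={\cal O}(\ell^2)$. So a proximal parameter that is too large by a polynomial factor can cost exponentially many iterations, whatever line search is used.
\end{remark}

\subsection{Arbitrary line searches with many objectives}

For one objective, reducing $\alpha$ removes the obstruction. With many objectives, the maximum in $\psi_x$ can play the role of the simplex, and it does so for every $\alpha$.

\begin{theorem}\label{thm:many}
Let $\eta\in(0,1/2)$ and $Q\ge Q_0(\nu,\eta)$. There is a problem satisfying the General Assumption, with $m=n+1$ objectives and all $H_j\equiv0$, such that every nonnegative run of the GS scheme, with arbitrary $\alpha_k\in(0,\infty)$, satisfies
$$u_0(x^k)>\varepsilon\qquad\text{for all }k<Q^{1/2-\eta}.$$
\end{theorem}
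\begin{proof}
Choose $K$ and $\ell$ by Lemma~\ref{lem:par}. Put $\hat f:=\max\{f,-4E\}$ and
$$V(w):=\hat f^{[1]}(w)+\frac s2\one^\top w,\qquad v(w):=\max\{0,-w_1,\ldots,-w_n\}.$$
Set also
$$T:=(I+2P\one\one^\top)^{-1/2},\qquad B:=n\Gamma,\qquad r:=\frac D{48E\sqrt{3P}},\qquad A:=\frac\varepsilon{rE}.$$
We use the coordinates $w:=Tx/r$, for which $\|x\|^2=r^2\big(\|w\|^2+2P(\one^\top w)^2\big)$. Let $x^0:=0$ and
$$G_j(x):=Ar\big(V(w)-Bw_j\big)\quad(j=1,\ldots,n),\qquad G_{n+1}(x):=Ar\,V(w).$$

\emph{The General Assumption.} Since $\|T\|\le1$, the H\"older constant of each $\nabla G_j$ is at most
$$2A\Gamma r^{-\nu}=2\Gamma E^\nu(48\sqrt{3P})^{1+\nu}\varepsilon/D^{1+\nu}\le M.$$
If $F(x)\preceq F(0)$, then $V(w)+Bv(w)\le V(0)\le0$. We have $\hat f^{[1]}\ge-4E$, $\one^\top w\ge\|w\|_1-2nv(w)$ and $B\ge sn$. It follows that $\|w\|_1\le8E/s\le24E$, and hence $\|x\|\le24Er\sqrt{2P+1}\le D/2$.

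\emph{The search directions.} Let $k<n$ and $w\in\cK^n_k$. Within distance $1$ of $w$, we have $f\ge-E_\ell-\Gamma>-4E$, so $\hat f$ and $f$ have the same subgradients there. Thus
$$\gamma:=-\nabla V(w)=g-\tfrac s2\one,$$
with $g$ as in Lemma~\ref{lem:chain}(iii). Put $\bar\gamma:=\max_i\gamma_i\ge s/2$. In terms of $\xi:=T(u-x)/r$ and $a:=\alpha_kA/r$, subproblem \eqref{sub} is a positive multiple of
\begin{equation}\label{subw}
\min_{\xi\in\RR^n}\ -\gamma^\top\xi+\frac1{2a}\big(\|\xi\|^2+2P(\one^\top\xi)^2\big)+Bv(\xi).
\end{equation}
Let $\tau\in(0,\bar\gamma)$ be the solution of $\tau=2P\sum_i(\gamma_i-\tau)_+$, and define $\xi_i:=a(\gamma_i-\tau)_+$. At this point, the gradient $\mu$ of the smooth part of \eqref{subw} has entries $\mu_i=(\tau-\gamma_i)_+$. They lie in $[0,\Gamma]$ and vanish where $\xi_i>0$. Since $\sum_i\mu_i\le B$, we have $-\mu\in B\,\partial v(\xi)$, so $\xi$ solves \eqref{subw}.

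The inequality $\tau\ge2P(\bar\gamma-\tau)$ means that $\tau\ge q\bar\gamma$. Hence, for $j>k+1$,
$$\gamma_j\le q\|g\|_\infty-s/2\le q\bar\gamma\le\tau.$$
Therefore $\xi\in\cK^n_{k+1}$. By induction, every nonnegative run satisfies $Tx^k/r\in\cK^n_k$ for all $k<n$.

\emph{The merit function.} Let $w\in\cK^n_{n-1}$ and $\hat w:=w+(4E/s)e_n$. Then $f(\hat w)=f(w)-4E\le-4E$. By Lemma~\ref{lem:moreau}(i) and \eqref{const},
$$V(\hat w)\le-2E+\tfrac s2\one^\top w,\qquad V(w)>-E+\tfrac s2\one^\top w.$$
Since $\hat w\succeq w$, passing from $w$ to $\hat w$ decreases every objective by more than $ArE=\varepsilon$.
\end{proof}

\subsection{Large proximal parameters}

For very large $\alpha$, a margin of order $1/N$ suffices to hide $N$ directions, and no recursion is needed. To keep the Euclidean norms small, we use the dyadic factorization of the triangular matrix of ones, familiar from \cite{DNPR}.

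\begin{theorem}\label{thm:large}
There are $c_\nu,Q_1>0$, depending only on $\nu$, such that the following holds for $m\ge1$ and $Q\ge Q_1$. There is a problem with bounded domain, satisfying the General Assumption, on which every run of the GS scheme with all $\alpha_k\in[QD^2/\varepsilon,\infty]$ has
$$u_0(x^k)>\varepsilon\qquad\text{for all }k<c_\nu\,Q/(\log Q)^{1+1/\nu}.$$
\end{theorem}
\begin{proof}
Let $N$ be the largest power of two such that $\lambda:=\sqrt{1+\log_2N}$ satisfies
$$32\lambda^2(24\lambda^2N)^\nu\le Q^\nu.$$
For large $Q$, we have $c_\nu Q/(\log Q)^{1+1/\nu}\le N\le Q$.

Index the coordinates by the dyadic subintervals of $\{1,\ldots,N\}$. Let $a_j$ be the indicator vector of the intervals containing $j$. Let $b_i$ be the indicator vector of the intervals in the binary decomposition of $\{1,\ldots,i\}$. All these vectors have norm at most $\lambda$, and $a_j^\top b_i$ equals $1$ if $j\le i$ and $0$ otherwise. Put
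$$c:=\frac D{2\lambda},\qquad A:=\frac{8\varepsilon}c,\qquad r:=\frac c{12\lambda N},\qquad v_i:=c\Big(1-\frac i{2N}\Big)b_i.$$
Let $x^0:=0$. Let every $H_j$ be the indicator function of $C:=\operatorname{conv}\{0,v_1,\ldots,v_N\}$, which has diameter at most $D$. Let every $G_j$ equal $G:=A\phi^{[r]}$, where
$$\phi(x):=\max_{1\le j\le N}\big(-a_j^\top x-3\lambda r(j-1)\big)$$
and Lemma~\ref{lem:moreau} is used with $\lambda$ in place of $\Gamma$. The H\"older constant of $\nabla G$ is at most $2A\lambda r^{-\nu}=32\lambda^2(24\lambda^2N)^\nu\varepsilon/D^{1+\nu}\le M$.

Let $k<N$ and $x\in C\cap\operatorname{span}\{v_1,\ldots,v_k\}$. Then $a_j^\top x=0$ for $j>k$, so no piece with $j>k+1$ is active within distance $r$ of $x$. Hence $-\nabla G(x)/A\in\operatorname{conv}\{a_1,\ldots,a_{k+1}\}$, and
$$\nabla G(x)^\top v_i=-Ac\big(1-i/(2N)\big)\qquad\text{for }i\ge k+1.$$
Write $p_{\alpha_k}(x)$ as a convex combination of $0,v_1,\ldots,v_N$. If some $v_i$ with $i>k+1$ had positive weight, then $v_{k+1}-v_i$ would be a feasible direction in \eqref{sub} with derivative at most $-4\varepsilon/N+D^2/\alpha_k<0$. This is impossible. By induction, $x^k\in\operatorname{span}\{v_1,\ldots,v_k\}$ for all $k<N$. For these $k$,
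$$G(x^k)>-3A\lambda rN=-2\varepsilon,\qquad\text{while}\qquad G(v_N)\le-Ac/2=-4\varepsilon.\qedhere$$
\end{proof}

\section{Upper iteration-complexity bounds}\label{sec:upper}

We now give an upper bound in the same merit function and on the same problem class. The argument is of the type used in \cite{N18,MIY}. Fix $\alpha\in(0,\infty)$, and let $x^{k+1}:=x^k+t_kd^k$, where $t_k$ is the largest $t\in\{1,1/2,1/4,\ldots\}$ such that
\begin{equation}\label{test}
G_j(x^k+td^k)\le G_j(x^k)+t\nabla G_j(x^k)^\top d^k+\frac t2|\theta_\alpha(x^k)|,\qquad j=1,\ldots,m.
\end{equation}
Like the rule of \cite{BMPS}, this one is explicit, and its trial steps involve only the functions $G_j$.

\begin{theorem}\label{thm:upper}
Under the General Assumption, rule \eqref{test} finds a point with $u_0(x^k)\le\varepsilon$ in
$${\cal O}\Big(Q+\frac{D^2}{\alpha\varepsilon}+\log\Big(2+\frac{u_0(x^0)}\varepsilon\Big)\Big)$$
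iterations, where the constant depends only on $\nu$.
\end{theorem}
\begin{proof}
We drop the index $k$ and write $\vartheta:=|\theta_\alpha(x)|$ and $\Delta:=u_0(x)>0$. The optimality condition $-d/\alpha\in\partial\psi_x(x+d)$ and the convexity of the $G_j$ give, for $u\in\dom(F)$,
\begin{equation}\label{opt}
\min_j\big(F_j(x)-F_j(u)\big)\le-\psi_x(u)\le\vartheta-\frac{\|d\|^2}{2\alpha}+\frac{d^\top(u-x)}\alpha.
\end{equation}
Taking $u=x$ shows that $\|d\|^2\le2\alpha\vartheta$. Equality holds if all $H_j$ vanish, by the positive homogeneity of $\psi_x(x+\cdot)$. Since $\Delta>0$, \eqref{opt} also shows that $d\ne0$ and $\vartheta>0$.

Test \eqref{test} holds whenever $Mt^\nu\|d\|^{1+\nu}\le\vartheta/2$. By the convexity of $H_j$ and the inequality $\psi_x(x+d)\le-\vartheta$, the accepted step $t$ decreases every $F_j$, and hence $u_0$, by at least $t\vartheta/2$.

In particular, $x$ and every point dominating it lie in $\{u\mid F(u)\preceq F(x^0)\}$. So \eqref{opt} gives
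$$\Delta\le\vartheta-\frac{\|d\|^2}{2\alpha}+\frac{D\|d\|}\alpha.$$
This implies $\Delta\le\vartheta+D\sqrt{2\vartheta/\alpha}$. It also implies $\Delta\le3D\vartheta/\|d\|$, because either $\|d\|\le D$ or $\vartheta=\|d\|^2/(2\alpha)$. Therefore
$$t\vartheta\ge\min\Big\{\vartheta,\ \frac{(\vartheta/\|d\|)^{1+1/\nu}}{2(2M)^{1/\nu}}\Big\}\ge\min\Big\{\frac\Delta2,\ \frac{\alpha\Delta^2}{8D^2},\ \frac{(\Delta/(3D))^{1+1/\nu}}{2(2M)^{1/\nu}}\Big\}.$$
The number of iterations with $\Delta\in(\delta,2\delta]$ is thus ${\cal O}\big(1+D^2/(\alpha\delta)+(MD^{1+\nu}/\delta)^{1/\nu}\big)$. Summing over the values $\delta=2^i\varepsilon<u_0(x^0)$ completes the proof.
\end{proof}

\begin{remark}\label{rem:universal}
The problems of Section~\ref{sec:lower} are not hard in themselves, as the argument of \cite{N15} shows. Let $\Phi:=\max_j(F_j-F_j(x^0))$, so that $u_0\le\Phi-\min\Phi$. Take $1/\alpha=M^{2/(1+\nu)}\varepsilon^{-(1-\nu)/(1+\nu)}$. Add the constant $F_j(x^k)-F_j(x^0)$ to the $j$-th term of $\psi_{x^k}$, and let $x^{k+1}$ solve the resulting subproblem. Young's inequality gives $M\zeta^{1+\nu}/(1+\nu)\le\zeta^2/(2\alpha)+\varepsilon/2$ for $\zeta\ge0$. Together with the strong convexity of the subproblem, this yields
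$$\Phi(x^{k+1})-\Phi(u)\le\frac\varepsilon2+\frac{\|u-x^k\|^2-\|u-x^{k+1}\|^2}{2\alpha}.$$
Summing with $u$ a minimizer of $\Phi$, we find a point with $u_0\le\varepsilon$ within $\lceil D^2/(\alpha\varepsilon)\rceil=\lceil Q^{2\nu/(1+\nu)}\rceil$ iterations, for every $m$.

This method changes both the proximal parameter and the constants in the subproblem. For small $\nu$, Corollary~\ref{cor:fixed} shows that no line search can replace the first change, and Theorem~\ref{thm:many} shows that none can replace the second.
\end{remark}

\section{Conclusion}\label{sec:conc}

For explicit line searches with a fixed proximal parameter, the best possible exponent of $1/\varepsilon$ lies between $(1-\nu)/(4\nu)$ and $1/\nu$. For multiobjective steepest descent with arbitrary step sizes, it lies between $1/(2\nu)$ and $1/\nu$. For large proximal parameters, it equals $1/\nu$. In particular, no step size rule gives these methods a polynomial complexity bound whose degree is independent of the smoothness of the problem.

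The dimension of our examples grows with $1/\varepsilon$, as is usual for first-order lower bounds, and in Theorem~\ref{thm:many} so does the number of objectives. We do not know whether that theorem holds for a fixed $m\ge2$, and we have not determined the exact exponents in the first two cases.

\end{document}
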